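# Training Without Completing: Near-Optimal Active Feature Acquisition for Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are known and feature values are expensive, how many entries of an $n\times d$ feature matrix must be acquired to train a linear model? Guarantees based on matrix completion need incoherence, since otherwise a single unread entry can hide a whole direction. We show that training needs no such assumption. For every matrix and every label vector, the predictions and weights of ridge regression can be found to relative squared error $\varepsilon$ from $(n+d)\,\widetilde O(s/\varepsilon)$ entries, where $s$ is the statistical dimension. This is optimal up to logarithmic factors. If the queries are nonadaptive, or ignore the labels, $\Omega(nd)$ entries are necessary even at rank one. For general convex losses on a matrix of rank $r$, we show that $O(nr+dr^2/\varepsilon)$ entries suffice, and that the columns purchased can be confined to a cheapest feature basis. For the hinge loss, constant $\varepsilon$ and large $n$, this bound is also optimal, including its quadratic dependence on the rank.

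## 1 Introduction

In many learning tasks the outcomes are on record while the measurements still have to be paid for. A biobank, for instance, knows the diagnosis of each donor, but every assay on a stored sample has a price. The training data then form a matrix $X\in\mathbb R^{n\times d}$ whose entries are bought one at a time, together with a free label vector $y$.

Huang, Xu, Xie, Sugiyama, Niu and Chen [1] asked how to train a model in this setting at the least cost. They proposed to exploit correlations among features, to let the labels guide the recovery of missing values, and to choose queries actively. Their experiments support this combination. Their theorem concerns reconstruction from random observations, and leaves open how many actively chosen entries training requires.

There is an apparent obstacle. A matrix with one nonzero entry has rank one, and finding that entry takes $\Omega(nd)$ queries. Completion theory excludes such matrices by assuming incoherence, which also excludes rare features and unusual instances. Nor can we simply ignore unusual entries, because one of them can change the fitted model completely.

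We show that the labels lead an adaptive algorithm to the entries that matter.

- **Squared loss, any matrix.** The predictions and weights of ridge regression can be computed from $(n+d)\,\widetilde O(s/\varepsilon)$ entries (Theorem 1), and $\Omega((n+d)s/\varepsilon)$ are necessary (Theorem 3). The matrix may have full rank and arbitrary coherence. With labels $\pm1$, this is the least-squares classifier considered in [1], with a ridge penalty.
- **Convex losses, rank $r$.** A $(1+\varepsilon)$-optimal model can be found from $O(nr+dr^2/\varepsilon)$ entries (Theorem 2). The hinge loss requires $\Omega(nr+dr^2)$ when $n$ is large (Theorem 4).
- **Both ingredients of [1] are necessary.** Without adaptivity, or without supervision, $\Omega(nd)$ entries are needed (Theorem 5).

The main algorithm grows a subspace from the label vector. It reads rows and columns at the coordinates where the subspace has mass, and adds those it cannot yet explain. When growth stops, much of $X$ may remain unexplained, but every vector of the subspace nearly vanishes on the unexplained coordinates. This turns out to suffice, however large the unread entries are.

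Section 2 discusses earlier work. Section 3 gives the algorithms and their analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Related Work

Active feature acquisition has largely been approached through estimates of the utility of a query [1, 2]. Worst-case guarantees are known for learning from few attributes per instance [3, 4] and for sublinear-time classification [5]. They give additive error, at a cost polynomial in norm bounds on the data and the model. Hazan, Livni and Mansour [6] observed that classifying low-rank data does not require completing it. Their learner is passive, and assumes that the observed coordinates determine each instance within the underlying subspace.

Matrix completion from random entries [7] is now known to need $\Theta(\mu rn\log n)$ observations for square matrices of coherence $\mu$ [8]. Adaptive sampling removes the coherence assumption on one side of the matrix [9], but it cannot be removed on both.

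Sketching algorithms for ridge regression achieve relative error in terms of the statistical dimension, but read the whole matrix [10]. Sublinear algorithms are known for positive semidefinite matrices [11, 12], and when rows can be sampled according to their norms [13].

The closest result is the oracle linear solver of Mulders and Storjohann [14], developed further by Storjohann and Yang [15]. It solves a rank-$r$ system $Xw=y$, or proves it inconsistent, from $r+1$ rows and $r$ columns. The idea of letting the right-hand side steer the queries comes from there. That solver needs exact low rank and gives no approximation guarantee for inconsistent labels. Theorem 1 removes both restrictions. To our knowledge it is the first relative-error guarantee for regression on general matrices from a sublinear number of entry queries.

We borrow several tools. Our soft rule combines online leverage-score sampling and its determinant potential [16] with the down-weighting of coherent rows [17]. The dyadic schedule is the logarithmic method of Bentley and Saxe [18]. The algorithm for convex losses is a form of column generation with random small certificates, in the spirit of [19, 20].

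## 3 The Proposed Approach

The algorithm knows $y\in\mathbb R^n$ and may query entries of $X$, whose rows are $x_i^\top$. Arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_V$ for the orthogonal projector onto a subspace $V$. For $\lambda>0$, let $w^*$ minimize
$$f(w)=\|Xw-y\|^2+\lambda\|w\|^2,\qquad \mathrm{OPT}=f(w^*).$$

**Definition 1.** A pair $(\hat u,\hat w)$ of predictions and weights is an *$\varepsilon$-solution* if
$$\|\hat u-Xw^*\|^2+\lambda\|\hat w-w^*\|^2\le\varepsilon\,\mathrm{OPT}.$$

When $\hat u=X\hat w$, this says exactly that $f(\hat w)\le(1+\varepsilon)\mathrm{OPT}$. Theorem 5 shows that insisting on $\hat u=X\hat w$ costs $\Omega(nd)$ queries. Our predictions come instead from a second linear model that uses few features.

If $\sigma_j$ are the singular values of $X$, put
$$s_\lambda=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad D_\lambda=\sum_j\log\Big(1+\frac{\sigma_j^2}{\lambda}\Big).$$
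The statistical dimension $s_\lambda$ is at most the rank, and
$$s_\lambda\le D_\lambda\le s_\lambda\big(1+\log(1+\|X\|^2/\lambda)\big).\tag{1}$$
The algorithm is given bounds $r,s,\Delta\ge1$, with $r$ an integer, such that
$$r\ge\operatorname{rank}X,\qquad s\ge s_\lambda,\qquad\Delta\ge\min\{r,D_\lambda\}.$$
The choice $r=\min\{n,d\}$ is always allowed.

### 3.1 Supervised subspace search

By rescaling $X$ we take $\lambda=1$. Define
$$K=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\quad M=I+K,\quad G=MM^\top=I+KK^\top,\quad A=M^{-1}K.$$
Then
$$\|M^{-1}\|\le1,\quad\|A\|\le1,\quad\|A\|_F^2=2s_\lambda,\quad\log\det G=2D_\lambda.$$
The normal equations say that $z^*=(y-Xw^*,\,w^*)$ solves $Mz^*=(y,0)$. Also $\|z^*\|^2=\mathrm{OPT}$. Our task is therefore to approximate $z^*$ in relative Euclidean error.

Call the columns $k_1,\dots,k_{n+d}$ of $K$ *lines*. Reading a line means reading one row or one column of $X$.

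The search takes a vector $b\ne0$ and a failure probability $\delta$. With a large absolute constant $C_0$, set
$$\beta=\tfrac1{28},\quad L=C_0\log\frac{2r}\delta,\quad\eta=\frac{\beta^2}{4L},\quad B=\lfloor\log_2(2r+1)\rfloor+1,\quad\nu=\Big\lceil\frac{2LB^2}{\beta^2}\Big\rceil.$$

**Probes.** A *probe* with distribution $\pi$ draws $i\sim\pi$, reads $k_i$, and *keeps* it with some probability $\theta_i$. Let $W$ be the span of the kept lines, which we count with multiplicity. At each moment every line is either *open* or *closed*. We use one of two rules.

*Exact rule, used if $\Delta\ge r$.* Line $i$ is closed if $k_i\in W$. A drawn line is kept exactly when it is open.

*Soft rule, used if $\Delta<r$.* Start with $H=I$ and a mass $\mu_i=1$ on every line. At a probe, define for all $i$
$$h_i=k_i^\top H^{-1}k_i,\qquad\gamma_i=\min\{\mu_i,\ \eta\pi_i/h_i\},$$
with $\gamma_i=\mu_i$ if $k_i=0$. Keep the drawn line $i$ with probability $\theta_i=\gamma_ih_i/(\eta\pi_i)$. Put $\xi=\sqrt{\eta/h_i}\,k_i$ if it is kept, and $\xi=0$ otherwise. Then update $H\leftarrow H+\xi\xi^\top$ and $\mu\leftarrow\mu-\gamma$. Line $i$ is closed when $\mu_i=0$. By construction,
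$$\mathbb E[\xi\xi^\top\mid\text{past}]=\sum_i\gamma_ik_ik_i^\top,\qquad\xi^\top H^{-1}\xi\in\{0,\eta\},\tag{2}$$
where $H$ is the value before the update.

The masses of unread lines are only implicit. Once a line is read, its mass can be computed from the stored history of $\pi$ and $H$. Both rules have the following property:

> (★) Closed lines stay closed. A line with $\pi_i>0$ that is open after a probe had $\theta_i=1$ in that probe.

**Covering a subspace.** The procedure Cover$(V)$ repeats the following *round* until $V=\{0\}$.

1. Make $\nu\dim V$ probes with $\pi_i=\|P_Ve_i\|^2/\dim V$.
2. If at most $\frac12\dim V$ lines were kept in this round, replace $V$ by the span of the vectors $P_Ve_i$ over those lines $i$. Call such a round *shrinking*.

**The search.** Let $S=\operatorname{span}(b)+W$. Maintain an orthonormal basis $q_1=b/\|b\|,q_2,\dots$ of $S$, appending a vector whenever $S$ grows. For $j=1,2,\dots$, as long as $j\le\dim S$, call
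$$\text{Cover}\big(\operatorname{span}(q_{j-2^a+1},\dots,q_j)\big),$$
where $2^a$ is the largest power of two dividing $j$.

Abort if more than $\kappa$ lines are kept, where $\kappa=2r$ under the exact rule and $\kappa=2(2\Delta+L)/\eta$ under the soft rule. In both cases $\kappa=O(L^2\min\{r,\Delta\})$. Since $W\subseteq\operatorname{range}K$, we always have $\dim S\le2r+1$.

At the end, let $P=P_S$ and $R=(I-P_W)K$. Let $T$ be the diagonal projector onto the closed indices, and let $\chi_i$ be the sum of $\pi_i$ over all probes.

### 3.2 Active feature acquisition

#### 3.2.1 Selection for the squared loss

The procedure Solve$(b)$ returns $0$ if $b=0$ or if one of its steps fails. Its steps are as follows.

1. Run the search. Put $\Lambda=\sum_i(P_{ii}+\chi_i)$ and $p_i=(P_{ii}+\chi_i)/\Lambda$.
2. Draw $m=\lceil24\Lambda L/\beta^2\rceil$ independent indices $i_l\sim p$, read these lines, and form
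$$\widetilde T=\frac1m\sum_{l:\ i_l\text{ closed}}\frac{e_{i_l}e_{i_l}^\top}{p_{i_l}}.$$
3. Find $x\in S$ with $x+P_WK\widetilde Tx=b$, and return $\zeta=\widetilde Tx$.

The vector $\zeta$ is supported on lines that have been read, so $b-K\zeta$ is known. It will be a constant-accuracy approximation of $M^{-1}b$, which we improve by iterative refinement.

**Algorithm 1.** Let $t_*=\lceil\log_4(1/\varepsilon)\rceil$, $\delta=1/(20t_*)$ and $z=0$. For $t=1,\dots,t_*$:

1. Let $\tilde z$ be the average of $m_t=\lceil2000\,s\,2^{t+t_*}\rceil$ independent copies of $\|z\|^2e_i/z_i$, where $i$ has probability $z_i^2/\|z\|^2$. Read the sampled lines. If $z=0$, take $\tilde z=0$.
2. Let $\zeta=\text{Solve}\big((y,0)-z-K\tilde z\big)$.
3. Set $z\leftarrow(y,0)-K(\tilde z+\zeta)$.

Return $\hat w$, the last $d$ coordinates of $z$, and $\tilde w$, the last $d$ coordinates of the final $\tilde z+\zeta$.

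#### 3.2.2 Cost-aware selection for convex losses

Now let $\mathcal L(w)=\sum_i\ell_i(x_i^\top w)$, where the $\ell_i:\mathbb R\to[0,\infty)$ are known convex functions. We assume that $\mathcal L$ attains its minimum on every set of features, as it does for the hinge, absolute and squared losses. An entry of feature $j$ costs $C_j\ge0$, as in [1].

**Algorithm 2.** Start with $J=\emptyset$ and repeat the following $\lceil20r/\varepsilon\rceil$ times.

1. Minimize $\mathcal L$ over weights supported on $J$. Let $u$ be the predictions and $F$ the loss, and stop if $F=0$. By optimality there are subgradients $g_i\in\partial\ell_i(u_i)$ with $X_J^\top g=0$.
2. Write the all-ones vector as a sum $\sum_l a^l$, where each $a^l\ge0$ has at most $|J|+1$ nonzero entries and satisfies $X_J^\top(a^l\circ g)=0$. Here $\circ$ is the entrywise product.
3. Choose $l$ with probability $\sum_ia_i^l\ell_i(u_i)/F$, and read the rows in the support of $a^l$.
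4. If $X^\top(a^l\circ g)\ne0$, take the cheapest feature at which it is nonzero, breaking ties by index. Read that column and add it to $J$.

Return the minimizer of $\mathcal L$ on the final $J$.

Step 2 is Carathéodory's decomposition. Given $a\ge0$ satisfying the $|J|$ equations, consider their nonnegative solutions that sum to one and are supported within the support of $a$. A vertex of this polytope has at most $|J|+1$ nonzero entries. Subtract from $a$ the largest multiple of that vertex that keeps it nonnegative, and repeat at most $n$ times.

### 3.3 Theoretical analysis

**Theorem 1.** *Let $X$, $y$, $\lambda>0$ and $0<\varepsilon<1$ be arbitrary. Algorithm 1 reads*
$$O\Big(\frac s\varepsilon+\Delta\log^8\frac{2r}\varepsilon\Big)$$
*rows and columns of $X$. The model $\tilde w$ uses only columns that were read, and with probability at least $0.9$ the pair $(X\tilde w,\hat w)$ is an $\varepsilon$-solution.*

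By (1), this is $(n+d)\,\widetilde O(s/\varepsilon)$ entries, where $\widetilde O$ hides logarithms of $r$, $1/\varepsilon$ and $\|X\|^2/\lambda$. For rank $r$ we may take $s=\Delta=r$, and the number of lines read is then independent of $n$, $d$, $\lambda$ and the conditioning of $X$. The number of arithmetic operations is $n+d$ times a polynomial in the number of lines read.

**Theorem 2.** *Let $\operatorname{rank}X\le r$ and $0<\varepsilon\le1$. With probability at least $0.9$, Algorithm 2 returns $w$ with $\mathcal L(w)\le(1+\varepsilon)\min\mathcal L$. Its cost is at most*
$$n\,C^*+O(r^2/\varepsilon)\sum_jC_j,$$
*where $C^*$ is the least value of $\sum_{j\in J}C_j$ over sets $J$ of columns spanning the column space of $X$. In particular, it reads $O(nr+dr^2/\varepsilon)$ entries.*

We prove Theorem 1 through four lemmas. The first is a standard consequence of Tropp's matrix martingale method [21].

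**Lemma 1.** *Let $0\preceq Y_t\preceq I$ be adapted random matrices supported on a fixed subspace of dimension $\rho$, and let $\bar Y_t=\mathbb E[Y_t\mid\text{past}]$. Each of the following holds for all partial sums simultaneously, except with probability $\rho e^{-L}$:*
$$\text{(a) }\ \sum\bar Y_t\preceq2\sum Y_t+2LI,\qquad\text{(b) }\ \sum Y_t\preceq2\sum\bar Y_t+LI.$$

*Proof.* For real $c$ we have $e^{cY_t}\preceq I+(e^c-1)Y_t$, and hence $\log\mathbb E[e^{cY_t}\mid\text{past}]\preceq(e^c-1)\bar Y_t$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Z+Y}\le\operatorname{tr}e^{Z+\log\mathbb Ee^Y}$ for fixed symmetric $Z$ and random symmetric $Y$ [22]. Thus
$$\operatorname{tr}\exp\Big(c\sum Y_t-(e^c-1)\sum\bar Y_t\Big),$$
with the trace taken on the subspace, is a supermartingale starting at $\rho$. By Ville's inequality it stays below $e^L$ except with probability $\rho e^{-L}$. Take $c=-1$ for (a) and $c=1$ for (b). ∎

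**Lemma 2.** *The search makes $O(L^6\Delta)$ probes. Except with probability $\delta/3$, it either aborts or ends with*
$$\|(I-T)P\|\le\beta.\tag{3}$$

*Proof.* A call Cover$(V)$ has at most $B$ shrinking rounds, which together make at most $2\nu\dim V$ probes. Every other completed round makes at most $2\nu$ probes per line that it keeps. The subspaces passed to Cover have total dimension at most $B(\kappa+1)$, because the blocks of each size are disjoint. So there are $O(\nu B\kappa)=O(L^6\Delta)$ probes, in $O(L^2r)$ rounds.

Condition on the past at the start of a round with subspace $V$. For a probe in this round, let
$$Y_t=\frac{P_Ve_ie_i^\top P_V}{\|P_Ve_i\|^2}$$
if line $i$ is kept, and $Y_t=0$ if no line is kept. By (★), for the final $T$,
$$\bar Y_t=\frac1{\dim V}\sum_{i:\,\pi_i>0}\theta_iP_Ve_ie_i^\top P_V\succeq\frac{P_V(I-T)P_V}{\dim V}.$$
Lemma 1(a) therefore gives $\nu P_V(I-T)P_V\preceq2\sum Y_t+2LI$. This holds in all completed rounds except with probability $O(L^2r^2e^{-L})\le\delta/3$.

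Suppose a round shrinks $V$ to $V'$, and let $v\in V$ be orthogonal to $V'$. Then $Y_tv=0$ throughout the round, so
$$\|(I-T)v\|\le\sqrt{2L/\nu}\,\|v\|\le(\beta/B)\|v\|.$$
Each subspace passed to Cover is thus an orthogonal sum of at most $B$ subspaces on which this inequality holds. By the binary expansion of $\dim S$, the final $S$ is an orthogonal sum of at most $B$ subspaces passed to Cover. Cauchy–Schwarz over these at most $B^2$ pieces gives (3). ∎

**Lemma 3.** *Except with a further probability $\delta/3$, the search does not abort, and*
$$\|RT\|\le\beta,\tag{4}$$
$$\|Ae_i\|^2+\|Re_i\|^2\le2(P_{ii}+\chi_i)\quad\text{for every closed }i.\tag{5}$$

*Proof for the exact rule.* The kept lines are linearly independent, so there are at most $2r$ of them. Also $RT=0$, which gives (4) and $KT=PKT$. Since $K$ is skew-symmetric, transposing gives $TK=TKP$.

Let $Q$ have the basis of $S$ as its columns. By (3), $Q^\top TQ\succeq(1-\beta^2)I$. For closed $i$, put
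$$v=TQ(Q^\top TQ)^{-1}Q^\top e_i.$$
Then $Tv=v$, $Pv=Pe_i$ and $\|v\|^2\le2P_{ii}$. The vector $x=K(e_i-v)$ lies in $S$, and $Tx=TKP(e_i-v)=0$. By (3), $x=0$. Hence $\|Ae_i\|=\|Av\|\le\|v\|$, which proves (5).

*Proof for the soft rule.* Here $D_\lambda\le\Delta$. A subscript $t$ denotes the value used in probe $t$.

*No abort.* The matrix $Z=H+K\operatorname{diag}(\mu)K^\top$ starts at $G$. Let $\Gamma=\sum_i\gamma_ik_ik_i^\top$. A probe replaces $Z=Z_0+\Gamma$ by $Z_0+\xi\xi^\top$, where $Z_0\succeq I$ is determined by the past. By (2),
$$\mathbb E[\det(Z_0+\xi\xi^\top)\mid\text{past}]=\det Z_0\,\big(1+\operatorname{tr}(Z_0^{-1}\Gamma)\big)\le\det(Z_0+\Gamma).$$
So $\det Z$ is a supermartingale, and stays below $e^{2\Delta+L}$ except with probability $e^{-L}$. Each kept line multiplies $\det H$ by $1+\eta$, and $\det H\le\det Z$. At most $(2\Delta+L)/\log(1+\eta)\le\kappa$ lines are therefore kept.

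*Proof of (4).* The matrix $H_t$ is the identity on $W_t^\perp$, so $I-P_{W_t}\preceq H_t^{-1}$. Thus the matrices
$$Y_t=\eta^{-1}(I-P_{W_t})\xi_t\xi_t^\top(I-P_{W_t})$$
have norm at most one. Their ranges are mutually orthogonal, because each $\xi_t$ joins $W$. Hence $\sum Y_t\preceq I$, and Lemma 1(a), applied on the range of $K$, gives $\sum\bar Y_t\preceq4LI$. Multiplying on both sides by the final $I-P_W$ and using (2), we obtain
$$RTR^\top\preceq R\operatorname{diag}(1-\mu)R^\top\preceq4L\eta I=\beta^2I.$$

*Proof of (5).* We first show that $H\preceq4G$ at all times. Until this first fails, put $Y_t=G^{-1/2}\xi_t\xi_t^\top G^{-1/2}/(4\eta)$, and afterwards put $Y_t=0$. By (2), $Y_t\preceq I$ and
$$4\eta\sum\bar Y_t\preceq G^{-1/2}KK^\top G^{-1/2}\preceq I.$$
Lemma 1(b), again on the range of $K$, gives $H-I\preceq(2+4\eta L)G\preceq3G$ up to and including any first failure. So no failure occurs.

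A closed line has $\sum_t\gamma_{t,i}=1$, and $h_{t,i}$ is nonincreasing in $t$. Its final value therefore satisfies
$$h_i\le\sum_t\gamma_{t,i}h_{t,i}\le\eta\chi_i.$$
Finally, $\|Ae_i\|^2=k_i^\top G^{-1}k_i\le4h_i$ and $\|Re_i\|^2\le h_i$, which proves (5). The total failure probability is at most $(4r+1)e^{-L}\le\delta/3$. ∎

The next lemma shows why no information about the open lines is needed.

**Lemma 4.** *Solve$(b)$ reads $O(L^7\Delta)$ lines. With probability at least $1-\delta$, its output satisfies*
$$\|b-K\zeta-M^{-1}b\|\le\tfrac14\|M^{-1}b\|.$$

*Proof.* The number $\Lambda$ is $\dim S$ plus the number of probes, so Lemma 2 gives the count. Condition on a search for which (3)–(5) hold.

Stack $PT$, $AT$ and $RT$ vertically into a matrix $U$. Its rank is $O(r)$ and $\|U\|^2\le3$. By (5), $\|Ue_i\|^2\le3\Lambda p_i$.

We use the following form of the matrix Bernstein inequality [22]. If a random vector $v$ in dimension $\rho$ has $\|v\|^2\le a$ and $\|\mathbb Evv^\top\|\le3$, then the average of $m$ independent copies of $vv^\top$ is within $\beta\le1$ of its mean in spectral norm, except with probability $2\rho e^{-m\beta^2/(8a)}$.

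Applied to $v=Ue_i/\sqrt{p_i}$, this gives $\|U(\widetilde T-T)U^\top\|\le\beta$, except with probability $O(re^{-L})\le\delta/3$. Two blocks of this matrix are $A(\widetilde T-T)P$ and $R(\widetilde T-T)P$. With (3) and (4) we get
$$\|A(\widetilde T-I)P\|\le2\beta,\qquad\|R\widetilde TP\|\le2\beta.$$

The linear map $\Phi x=x+P_WK\widetilde Tx$ sends $S$ into $S$, and
$$\Phi x=Mx+K(\widetilde T-I)x-R\widetilde Tx.$$
Consequently
$$\|M^{-1}\Phi x-x\|\le4\beta\|x\|\qquad\text{for all }x\in S.$$
So $\Phi$ is injective on $S$, and therefore maps $S$ onto $S$. Since $b\in S$, step 3 has a solution $x$. It satisfies $\|x-M^{-1}b\|\le4\beta\|x\|$ and $b-K\zeta=x-R\widetilde Tx$. Hence
$$\|b-K\zeta-M^{-1}b\|\le6\beta\|x\|\le\frac{6\beta}{1-4\beta}\|M^{-1}b\|=\tfrac14\|M^{-1}b\|.\qquad∎$$

**Proof of Theorem 1.** We show by induction that $\|z-z^*\|\le2^{-t}\|z^*\|$ after iteration $t$. This holds for $t=0$.

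In iteration $t$, let $e=A(\tilde z-z)$. The estimate $\tilde z$ is unbiased and $\|z\|\le2\|z^*\|$, so
$$\mathbb E\|e\|^2\le\frac{\|z\|^2\|A\|_F^2}{m_t}\le\frac{8s\|z^*\|^2}{m_t}.$$
By Markov's inequality, $\|e\|\le\frac25\,2^{-t}\|z^*\|$ except with probability $2^{t-t_*}/40$.

The vector $b$ passed to Solve satisfies $M^{-1}b=z^*-z-e$, and the new iterate is $z+(b-K\zeta)$. By Lemma 4, its distance from $z^*$ is at most
$$\tfrac14\|z^*-z\|+\tfrac54\|e\|\le2^{-t}\|z^*\|.$$
The failure probabilities sum to at most $1/20+t_*\delta=0.1$.

The final iterate is $(y-X\tilde w,\hat w)$, and $4^{-t_*}\le\varepsilon$, so $(X\tilde w,\hat w)$ is an $\varepsilon$-solution. The number of lines read is $\sum_tm_t+O(t_*L^7\Delta)$. Here $\sum_tm_t=O(s/\varepsilon)$, and both $t_*$ and $L$ are $O(\log(2r/\varepsilon))$. ∎

**Proof of Theorem 2.** Order the features by cost, breaking ties by index. The columns that are not in the span of their predecessors form the greedy basis, which has cost $C^*$. In step 4, the vector $a^l\circ g$ is orthogonal to the columns in $J$ and to all predecessors of the chosen column, but not to that column. So the chosen column is new and belongs to the greedy basis. Thus $|J|\le r$ throughout, and the cost bound follows.

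Call $l$ *balanced* if $X^\top(a^l\circ g)=0$. For balanced $l$ and any $w\in\mathbb R^d$, convexity gives
$$\sum_ia_i^l\ell_i(x_i^\top w)\ge\sum_ia_i^l\ell_i(u_i)+(a^l\circ g)^\top(Xw-u)=\sum_ia_i^l\ell_i(u_i).$$
Summing over balanced $l$ and using $\ell_i\ge0$, we get
$$\min\mathcal L\ge F\cdot\Pr[l\text{ is balanced}].$$
Hence, while $F>(1+\varepsilon)\min\mathcal L$, each iteration adds a column with probability at least $\varepsilon/2$. At most $r$ columns are ever added, so the expected number of such iterations in an unending run is at most $2r/\varepsilon$. Since $F$ never increases, Markov's inequality finishes the proof. ∎

## 4 Lower Bounds

In this section an algorithm may be randomized, queries at most $q$ entries, and succeeds with probability at least $0.9$ on every input. For ridge regression we take $\lambda=1$.

**Lemma 5.** *Suppose $X$ is known outside $k$ disjoint blocks of $m$ positions, each split into $g$ equal groups. Each block has one nonzero entry, of known value, at an independent uniform position. The expected number of blocks for which an algorithm names the group containing that entry is at most $10q/m+k(1/10+1/g)$.*

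*Proof.* At most $10q/m$ blocks receive more than $m/10$ queries. Fix one block, the contents of the others, and the random bits, and run the algorithm with this block set to zero. The hidden entry is among that run's first $m/10$ queries to the block with probability at most $1/10$. Otherwise, a true run making at most $m/10$ queries to the block coincides with that run, and its fixed answer is right with probability $1/g$. ∎

### 4.1 The squared loss

**Theorem 3.** *Let $s\ge2$ be an integer, $\varepsilon\le1/1280$ and $n,d\ge s/\varepsilon$. Finding an $\varepsilon$-solution requires $\Omega((n+d)s/\varepsilon)$ queries, even if the rank, $s_\lambda$ and $D_\lambda$ are all at most $s$.*

*Proof.* Let $k=s-1$ and $g=\lfloor1/(128\varepsilon)\rfloor\ge10$. Both families below have rank at most $s$ and $D_\lambda\le\|X\|_F^2\le s$.

*First family.* Let $y$ be the indicator of $kg$ rows, split into $k$ blocks of $g$ rows. Hide a single 1 in each block, and let all other entries be zero. If a column contains $t$ ones, the optimal prediction on their rows is $t/(t+1)\ge1/2$. It is zero on all rows without a 1. In each block, name the row with the largest $\hat u_i$. Each mistake contributes at least $1/8$ to $\|\hat u-Xw^*\|^2$. Since $\mathrm{OPT}\le kg$, an $\varepsilon$-solution makes at most $8\varepsilon kg\le k/4$ mistakes. Lemma 5 with $m=gd$ gives $q=\Omega(kgd)$.

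*Second family.* Let $y=e_1$, and let the first row $x$ equal $1/\sqrt{kg}$ on $kg$ columns and zero elsewhere. Split these columns into $k$ sets of size $g$. In the matrix $E$ formed by the remaining rows, hide a single 1 in each set. Then
$$w^*=c\,(I+E^\top E)^{-1}x,\qquad c=\frac1{1+x^\top(I+E^\top E)^{-1}x}\ge\frac12.$$
Among the $kg$ columns, those without a hidden entry have weight $c/\sqrt{kg}$. A column whose hidden entry lies in a row with $t$ ones has $1/(1+t)\le1/2$ times that weight. In each set, name the column with the smallest $\hat w_j$. Each mistake contributes at least $1/(32kg)$ to $\|\hat w-w^*\|^2$. Since $\mathrm{OPT}\le1$, there are at most $k/4$ mistakes. Lemma 5 with $m=g(n-1)$ gives $q=\Omega(kgn)$. ∎

### 4.2 The hinge loss

On separable data, any relative-error minimizer of the hinge loss is a separating hyperplane. The next theorem therefore shows that Theorem 2 is optimal for constant $\varepsilon$ and large $n$.

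**Theorem 4.** *Let $r\ge20$ and $d\ge2r$. Finding a separating hyperplane for separable data of rank at most $r$ requires $\Omega(nr)$ queries if $n\ge3r$, and $\Omega(dr^2)$ queries if $n\ge r^r$.*

*Proof.* Absorb the labels into the rows, so that the goal is $Xw>0$.

*The first bound.* Let $k=\lfloor(r-1)/2\rfloor$ and use columns $0,\dots,2k$. Include $3k$ rows expressing $w_j>0$ for $1\le j\le2k$, and $w_{2l-1}+w_{2l}>w_0$ for $1\le l\le k$. Each remaining row has a 1 in column $0$. For each $l$, hide one entry $-2$ in the remaining rows, in column $2l-1$ or $2l$.

The data are separated by giving weight $1/(4k)$ to the columns with a hidden entry and weight 1 to the others. In every separator, a column with a hidden entry has weight below $w_0/2$, so its partner has weight above $w_0/2$. Lemma 5 with $g=2$ and $m=2(n-3k)$ gives $q=\Omega(nk)$.

*The second bound: construction.* We build $k=\lfloor r/5\rfloor\ge4$ successive searches, each among $k$ rows, that share $O(k)$ dimensions.

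Index the rows by pairs $(h,a)$, where $h$ is a word over $[k]$ of length less than $k$ and $a\in[k]$. There are at most $2k^k\le n$ such pairs, and we repeat a row to reach $n$. Put $\phi_a(c)=1/k-\mathbf 1[a=c]$. Let $Z$ be the known matrix whose at most $4k$ columns are the functions
$$(h,a)\mapsto\phi_a(c)\quad(c\in[k]),$$
$$(h,a)\mapsto\mathbf 1[t\le|h|]\,h_t^{\,p}\,\phi_a(h_t)\quad(1\le t<k,\ p=0,1,2).$$
For every $h$, the $k$ rows $(h,a)$ of $Z$ sum to zero.

Draw a uniform secret $\omega\in[k]^k$, and uniform distinct columns $j_1,\dots,j_k$ outside $Z$. Let $t(h)$ be the first position where $h$ differs from $\omega$, or $|h|+1$ if $h$ is a prefix of $\omega$. Call row $(h,a)$ *marked* if $a=\omega_{t(h)}$, and give it a 1 in column $j_{t(h)}$. All other entries outside $Z$ are zero. The rank is at most $5k\le r$.

*Separability.* Let $\tau=1/(4k^3)$ and
$$c_t=\phi_a(\omega_t)-\mathbf 1[t\le|h|]\Big(1-\frac{(\omega_t-h_t)^2}{k^2}\Big)\phi_a(h_t).$$
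As a function of $(h,a)$, the sum $\sum_{t=1}^k\tau^tc_t$ lies in the column space of $Z$. We have $c_t=0$ for $t<t(h)$, and $|c_t|\le2$ always. On an unmarked row, $\phi_a(\omega_{t(h)})=1/k$, so
$$c_{t(h)}\ge\frac1k-\Big(1-\frac1{k^2}\Big)\frac1k=\frac1{k^3}>\frac{2\tau}{1-\tau}.$$
The sum is thus positive on all unmarked rows. Large weights on $j_1,\dots,j_k$ make the marked rows positive too.

*A separator reveals $\omega$.* Let $v$ be its part on the columns of $Z$, and let $h=(\omega_1,\dots,\omega_{t-1})$. The numbers $(Zv)_{(h,a)}$ sum to zero and are positive for $a\ne\omega_t$. This identifies $\omega_1,\dots,\omega_k$ in turn.

*Finding $\omega$ is expensive.* Fix the algorithm's random bits. Call a query a *discovery of level $t$* if it finds a 1 in column $j_t$ and $t$ exceeds the levels of all earlier discoveries. At that moment, reveal $(\omega_l,j_l)$ for all $l\le t$. This determines columns $j_1,\dots,j_t$ entirely, so every answer between discoveries is determined by what has been revealed.

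Prescribe the times of all $c$ discoveries and their levels $t_1<\dots<t_c$, and put $t_0=0$. Under this prescription, the query $((h,a),j)$ making discovery number $i$ is a function of $(\omega_l,j_l)_{l\le t_{i-1}}$. For it to have level $t_i$, we need $\omega_l=h_l$ for $l<t_i$, $\omega_{t_i}=a$ and $j_{t_i}=j$. Given the first $t_{i-1}$ pairs, this has probability at most $k^{-(t_i-t_{i-1})}/d'$, where $d'=d-5k\ge d/2$. Likewise, the final guess is a function of the first $t_c$ pairs, and is right with conditional probability at most $k^{-(k-t_c)}$.

Multiplying these bounds and summing over prescriptions, the success probability is at most
$$k^{-k}\sum_{c=0}^k\binom kc\binom qc(d')^{-c}.$$
If $q\le k^2d'/16$, then $\binom qc(d')^{-c}\le(k/4)^{2c}/c!\le(k/4)^ke^{k/4}$. The success probability is then at most $(e^{1/4}/2)^k<0.9$. Hence $q=\Omega(dr^2)$. ∎

### 4.3 The roles of supervision and adaptivity

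**Theorem 5.** *Let $n\ge2$ and $\varepsilon\le1/100$. Finding an $\varepsilon$-solution requires $\Omega(nd)$ queries under any one of these restrictions:*

1. *the labels are seen only after all queries are made;*
2. *the queries may depend on the labels but not on earlier answers;*
3. *the output must satisfy $\hat u=X\hat w$.*

*The first two bounds hold at rank at most one, and the third at rank at most two.*

*Proof.* If two inputs differ in one entry and have no common $\varepsilon$-solution, the algorithm must query that entry with probability at least $0.8$. In all the examples below, $\mathrm{OPT}\le1$.

For (1), take $y=e_i$ and compare $X=0$ with $X=e_ie_j^\top$. The $i$-th optimal predictions are $0$ and $1/2$. The queries on $X=0$ do not depend on $i$, so $q\ge0.8nd$.

For (2), take $y=e_1$ and compare $e_1e_j^\top$ with $(e_1+e_i)e_j^\top$, where $i>1$. The $i$-th optimal predictions are $0$ and $1/3$. The queries do not depend on the matrix, so $q\ge0.8(n-1)d$.

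For (3), take $y=e_1$ and $X=e_1\mathbf 1^\top/\sqrt d$. Then $w^*=\mathbf 1/(2\sqrt d)$ and $\mathrm{OPT}=1/2$, so an $\varepsilon$-solution has $\hat w_j\ge1/(4\sqrt d)$ on at least $0.92d$ coordinates. Now plant the value $8\sqrt d$ at a uniform position outside the first row. With probability at least $0.9\cdot0.92-q/((n-1)d)$, it is not queried and lies in such a coordinate. In that case $f(\hat w)\ge4$ and the algorithm fails. Hence $q\ge0.7(n-1)d$. ∎

## 5 Conclusion

For the squared loss, the number of feature values needed for training is $(n+d)s/\varepsilon$ up to logarithmic factors, whether or not the matrix can be completed. Reaching this number requires queries that are both adaptive and supervised, which gives a worst-case justification for the combination proposed in [1]. For the hinge loss at rank $r$, constant accuracy and large $n$, the answer is $\Theta(nr+dr^2)$.

Some questions remain. We have not optimized the logarithms in Theorem 1, and do not know whether $\Delta$ can be replaced by $s$. The quadratic lower bound uses exponentially many instances, and the best dependence on $\varepsilon$ in Theorem 2 is open. It would also be useful to extend Theorem 2 to matrices that are only approximately of low rank.
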